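# Optimal Approximation Exponents for Eigenvalue Models of Smooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maxima of affine functions are the standard model for convex regression: they are convex for every parameter value, universal, and cheap to evaluate. However, they gain nothing from smoothness, since $m$ pieces leave an error of order $m^{-2/d}$ on every smooth strongly convex function of $d$ variables. Spectrahedral functions replace the maximum by the largest eigenvalue of an $m\times m$ matrix that is affine in the input. They have about $m^2$ parameters, yet their known approximation rates are those of diagonal matrices. We show that the off-diagonal entries can be fully used. For strongly convex functions of smoothness $s>2$ with $s\ge d/2$, the worst-case error is $m^{-2s/\max(d,2)+o(1)}$. We also find the optimal exponent for every polynomially growing block size, and we improve on the max-affine exponent for all $s>2$. Finally, we treat non-convex targets with the median eigenvalue and derive nearly minimax rates for spectrahedral regression.

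## 1 Introduction

Models that are convex by construction are useful whenever a learned function encodes a shape constraint or must later be optimized. The classical choice is a maximum of affine functions, whose approximation and estimation properties are well understood [1, 4].

A maximum of affine functions is the largest eigenvalue of a diagonal matrix. Allowing off-diagonal entries leads to spectrahedral regression [11, 13]. Allowing other eigenvalues leads to parametric matrix models [3] and spectral neurons [12]. How much the additional entries improve approximation is not understood. O'Reilly and Chandrasekaran [11] give a lower bound that counts all the parameters and an upper bound that uses only the diagonal. To our knowledge, no upper bound on a non-parametric class improves on the diagonal construction.

We settle this question, at the level of exponents, for sufficiently smooth targets. Our contributions are the following.

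- We determine the approximation exponent of the largest eigenvalue on strongly convex functions of smoothness $s>2$, $s\ge d/2$. For $d\ge2$, matrices of size $m$ with blocks of size $k=m^t$, $0<t\le1$, have worst-case error $(mk)^{-s/d+o(1)}$. For $d=1$ the error is $m^{-s+o(1)}$. When $d\le4$, this covers every $s>2$.
- In the remaining range $2<s<d/2$, we show that dense matrices have error at most $m^{-s/(d-s)+o(1)}$. This beats the max-affine rate, but we do not know whether it is optimal.
- We show that the median eigenvalue approximates arbitrary functions of any smoothness $s>0$ at the rate $m^{-2s/\max(d,2)}$. This is optimal up to a constant for $d\le2$, and up to a logarithmic factor otherwise.
- We deduce that least squares over dense spectrahedral functions nearly attains the classical rate of smooth regression.

## 2 Background

Let $\mathcal X=[0,1]^d$. For a class of targets $\mathcal F$ and a model $\mathcal M$, the quantity of interest is

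$$\operatorname{err}(\mathcal F,\mathcal M)=\sup_{f\in\mathcal F}\ \inf_{F\in\mathcal M}\ \sup_{x\in\mathcal X}|f(x)-F(x)|.$$

We consider the Hölder ball and, for $s>2$, its strongly convex part:

$$\mathcal H^s=\{f:\|f\|_{C^s(\mathbb R^d)}\le B\},\qquad \mathcal K^s=\{f\in\mathcal H^s:\nabla^2f\succeq I\text{ on }\mathcal X\}.$$

The dimension and the radius are fixed. To exclude degenerate classes we assume $B\ge2\|f_0\|_{C^s}$, where $f_0$ is a fixed smooth compactly supported function equal to $|x|^2$ on $\mathcal X$. Three properties are desirable in models for $\mathcal K^s$.

**P1. They are convex by construction.** Every parameter value gives a convex function.

**P2. They benefit from smoothness.** The approximation exponent grows with $s$.

**P3. They use all their parameters.** With $D$ parameters, the error is at most $D^{-s/d+o(1)}$.

### 2.1 Models for convex functions and models based on eigenvalues

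**Linear models.** Polynomials and splines satisfy **P2** and **P3**, but not **P1**. Convexity has to be imposed by constraints, for instance sum-of-squares constraints on the Hessian [10].

**Max-affine models.** A maximum of $m$ affine functions satisfies **P1** and approximates Lipschitz convex functions at the rate $m^{-2/d}$ [1, 4]. It does not satisfy **P2**.

**Example 1 (saturation).** Suppose that such a maximum is within $\varepsilon$ of $f\in\mathcal K^s$. A piece that is active at $x$ and $y$ is also active at their midpoint, so strong convexity gives $|x-y|^2/8\le2\varepsilon$. Thus $m$ sets of diameter at most $4\sqrt\varepsilon$ cover $\mathcal X$, and $\varepsilon\ge cm^{-2/d}$.

**Spectrahedral models.** A *pencil* is a map $A(x)=A_0+\sum_{i=1}^dx_iA_i$ with real symmetric $m\times m$ coefficients. Denote its eigenvalues by $\lambda_1\ge\dots\ge\lambda_m$. For $k$ dividing $m$, let

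$$\mathcal S_{m,k}=\{x\mapsto\lambda_1(A(x)) : A\text{ is block diagonal with blocks of size }k\},\qquad\mathcal S_m=\mathcal S_{m,m}.$$

This model satisfies **P1** and has of order $mk$ parameters. For Lipschitz convex targets and $k=m^t$, the bounds in [11] place the exponent between $2/d$ and $2(1+t)/d$, the first value coming from diagonal matrices. They leave **P2** and **P3** undecided.

The model has no auxiliary variables, unlike the optimal value of a general conic program. This matters for approximation. With auxiliary variables, adding two functions adds their sizes. For largest eigenvalues, the natural construction multiplies them. Expanding the target into many small terms is therefore too expensive.

**Interior eigenvalue models.** Let $\mathcal E_{m,k}$ be defined as $\mathcal S_{m,k}$, with any $\lambda_j$ allowed in place of $\lambda_1$. Such models give up **P1** in order to fit general functions [3, 12]. Universality of parametric matrix models is proved in [3], and we know of no rates for them on smoothness classes.

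## 3 Quadratic Representations and Local Approximation

If $\phi(x)$ is a unit eigenvector for a simple largest eigenvalue, adding a small matrix $W$ changes that eigenvalue by about $\phi(x)^*W\phi(x)$. A quadratic form in a feature map, linear in its matrix, is the parametrization used by Marteau-Ferey, Bach and Rudi [9] for non-negative functions. We use it without a sign constraint, and we choose features whose pairwise products span a large space.

Below, trigonometric polynomials are functions on the torus $\mathbb T^d\subset\mathbb C^d$, and their degree is the largest degree in one variable. A *tree* is a set of exponents whose monomials can be generated one multiplication at a time (see Appendix A).

**Proposition 1 (Quadratic representation).** *Let $g,h\ge1$ be integers, with $g=1$ if $d=1$. Let $R=g^2h$ and $K\in\{1,5\}$. There is a tree $\Lambda\subset[-(K+1)R,(K+1)R]^d$ with $|\Lambda|\le C(R/g)^d$ and the following property. For all $n,p\ge1$, every Hermitian $p\times p$ trigonometric polynomial $U$ of degree at most $KRn$ can be written as*

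$$U(z)=\Phi(z^n)^*\,W(z)\,\Phi(z^n),\qquad\Phi(w)=|\Lambda|^{-1/2}(w^aI_p)_{a\in\Lambda},$$

*where $W$ is Hermitian, has degree less than $n$, and satisfies $\|W\|_\infty\le Cg^d\|U\|_\infty$. The constant $C$ depends only on $d$.*

The proof is in Appendix B.1. For $h=1$, about $R^{d/2}$ features reduce the degree by a factor $R$. Monomial sets of this square-root size were used by Boralevi et al. [2] for determinantal representations. Here we also need the norm bound, uniformly in $n$ and $p$.

A single perturbation is not enough. It must be smaller than the spectral gap, and the gap shrinks as the features oscillate faster. We therefore keep $R$ fixed and apply Proposition 1 recursively. Define

$$\beta=\max\{1,\ d/2,\ d-s\}.$$

**Proposition 2 (Perturbations of a paraboloid).** *Let $s>2$ and $0<\alpha<s/\beta$. There are $\delta_0,C>0$, depending only on $s,d,\alpha$, with the following property. Let $r$ be supported in the unit ball, with $\|r\|_{C^s}\le\delta_0$. For every $m\ge2(d+1)^2$ and every compact $Y\subset\mathbb R^d$, there is $F\in\mathcal S_m$ such that*

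$$\sup_{x\in Y}\big|F(x)-|x|^2-r(x)\big|\le Cm^{-\alpha}.$$

The proof (Appendix B.2) is the core of the paper. With $g^d=R^\kappa$, one step of the recursion multiplies the size by about $R^{d-\kappa}$ and divides the error by almost $R^s$. It enlarges the matrices that generate the features by $R^2$, and the matrices that carry the target by $R^\kappa$. We track these two kinds of matrices separately, so the recursion closes as soon as $s>\max(2,\kappa)$.

Two ingredients are borrowed. Representing functions as Schur complements is standard in realization theory [7]. Forcing a vector to record a computation through a quadratic penalty, and then perturbing it, is the idea behind clock Hamiltonians and perturbation gadgets [8].

## 4 Approximation Properties of Spectrahedral Functions

Every $f\in\mathcal K^s$ is a maximum of local minorants built from perturbed paraboloids. This gives our main result (proof in Appendix B.3).

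**Theorem 1 (Upper bound, P2).** *Let $s>2$, $t\in(0,1]$ and $\eta>0$. There is $C=C(s,d,B,t,\eta)$ such that, whenever $k$ divides $m$ and $k\ge m^t$,*

$$\operatorname{err}(\mathcal K^s,\mathcal S_{m,k})\le C\,m^{\eta}\,(m/k)^{-s/d}\,k^{-s/\beta}.$$

The lower bound holds for every choice of eigenvalue.

**Theorem 2 (Lower bound).** *Let $\mathcal F=\mathcal H^s$ with $s>0$, or $\mathcal F=\mathcal K^s$ with $s>2$. There is $c>0$ such that, whenever $k$ divides $m$,*

$$\operatorname{err}(\mathcal F,\mathcal E_{m,k})\ge c\,\max\big\{(mk\log(2m))^{-s/d},\ m^{-s}\big\}.$$

The first term follows from counting sign patterns, as in [5, 11]. The second follows from the degree of a determinant (proof in Appendix B.4). If $s\ge d/2$ then $\beta=\max(1,d/2)$, and the two theorems have the same exponent.

**Corollary 1 (Optimal exponent, P3).** *Let $s>2$, $s\ge d/2$, and $k=m^{t+o(1)}$ with $t\in(0,1]$. Then*

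$$\operatorname{err}(\mathcal K^s,\mathcal S_{m,k})=\begin{cases}m^{-s(1+t)/d+o(1)}&\text{if }d\ge2,\\ m^{-s+o(1)}&\text{if }d=1.\end{cases}$$

For example, consider strongly convex $C^4$ functions of four variables. Accuracy $\varepsilon$ requires of order $\varepsilon^{-2}$ affine pieces, while one dense matrix of size $\varepsilon^{-1/2-o(1)}$ suffices. In dimension one, dense matrices do not satisfy **P3**.

**Remark 1 (What is not settled).** For $2<s<d/2$, which requires $d\ge5$, we only know that the exponent of $\mathcal S_m$ lies between $s/(d-s)$ and $2s/d$. We do not determine the factor $m^{o(1)}$, and we do not treat the non-smooth class studied in [11]. The results concern approximation, with no bound on the matrix entries and no guarantee for a training algorithm.

## 5 Extensions: Non-convex Targets and Regression

**The median eigenvalue.** For an interior eigenvalue, the block eliminated in a Schur complement need not be definite. No recursion is then needed, and a symmetric version of the construction in [2] is enough (proof in Appendix B.5).

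**Theorem 3 (Non-convex targets).** *Let $s>0$. For every odd $m$ and every $f\in\mathcal H^s$, there is a pencil $A$ of size $m$ such that*

$$\sup_{x\in\mathcal X}\big|f(x)-\lambda_{(m+1)/2}(A(x))\big|\le C\,m^{-2s/\max(d,2)},\qquad C=C(s,d,B).$$

By Theorem 2, this is optimal up to a constant for $d\le2$, and up to a factor $(\log m)^{s/d}$ for $d\ge3$.

**Spectrahedral regression.** Let $(X_i,Y_i)_{i\le n}$ be i.i.d. in $\mathcal X\times[-B,B]$, with regression function $f$. Let $\hat f$ minimize the empirical mean squared error over $\mathcal S_m$ up to $1/n$, with its values then clipped to $[-B,B]$.

**Corollary 2 (Risk bound).** *Let $d\ge2$, $s>2$, $s\ge d/2$, $f\in\mathcal K^s$ and $m=\lceil n^{d/(4s+2d)}\rceil$. For every $\eta>0$,*

$$\mathbb E\,\|\hat f-f\|_{L^2(P_X)}^2\le C\,n^{-2s/(2s+d)+\eta},\qquad C=C(s,d,B,\eta).$$

The proof is in Appendix B.6. The exponent $2s/(2s+d)$ is the classical minimax exponent of smooth regression [6]. The bound for dense matrices in [11], which does not use smoothness, is $n^{-2/(d+2)}$ up to logarithms.

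## A Notation and basic definitions

**Norms.** Matrices carry the operator norm, and $\|\cdot\|_\infty$ is its supremum over the domain. The norm $\|\cdot\|_{C^s}$ controls the derivatives up to order $\lceil s\rceil-1$ and the Hölder constants, with exponent $s+1-\lceil s\rceil$, of those of highest order. For $z\in\mathbb T^d$ and an integer $n$, we write $z^n=(z_1^n,\dots,z_d^n)$. For $a\in\mathbb Z^d$, $z^a$ is the usual monomial.

**Trees.** The *parent* $a'$ of $a\in\mathbb Z^d\setminus\{0\}$ is obtained by moving the last non-zero coordinate of $a$ one step towards $0$. A *tree* is a finite set that contains $0$ and is closed under taking parents.

**Operations on spectrahedral functions.** Let $F_1\in\mathcal S_{m_1}$ and $F_2\in\mathcal S_{m_2}$, with pencils $A$ and $A'$. Their direct sum gives $\max(F_1,F_2)\in\mathcal S_{m_1+m_2}$. The pencil $A\otimes I+I\otimes A'$ gives $F_1+F_2\in\mathcal S_{m_1m_2}$. Repeating a diagonal entry as a new $1\times1$ block shows $\mathcal S_m\subset\mathcal S_{m+1}$. A complex Hermitian pencil can be replaced by a real symmetric one of twice the size with the same largest eigenvalue.

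**Schur complements.** Let $H$ be Hermitian on $\mathbb C^p\oplus\mathbb C^q$, and let $J$ be the inclusion of $\mathbb C^q$. We call $N=J^*HJ$ the *internal block*. If $N\succ0$, the Schur complement $\operatorname{Sc}(H)$ is given by

$$\psi^*\operatorname{Sc}(H)\psi=\min_\xi\ (\psi,\xi)^*H(\psi,\xi).$$

The minimizer is $(\psi,\xi)=\Psi\psi$ for a matrix $\Psi$, which we call the *extension* of $H$. It satisfies $J^*H\Psi=0$. If $\Delta$ is Hermitian and $N+J^*\Delta J\succ0$, minimizing over the vectors $\Psi\psi+J\xi$ gives

$$\operatorname{Sc}(H+\Delta)=\operatorname{Sc}(H)+\Psi^*\Delta\Psi-\Psi^*\Delta J\,(N+J^*\Delta J)^{-1}J^*\Delta\Psi.\tag{1}$$

**Smoothness at a given frequency.** For a continuous matrix-valued function $G$ on $\mathbb T^d$, let $d_\nu(G)$ be its uniform distance to the trigonometric polynomials of degree at most $\nu$. With the supremum taken over real $\nu$, define

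$$\|G\|_{(n)}=\max\Big\{\|G\|_\infty,\ \sup_{\nu\ge n}(\nu/n)^s\,d_\nu(G)\Big\}.$$

Jackson's theorem [14] states that $\|u\|_{(1)}\le C\|u\|_{C^s(\mathbb T^d)}$ for scalar $u$.

**Lemma 1.** *Let $R,K\ge1$ and $C_0=3\cdot2^s$.*

1. *$\|G\|_{(Rn)}\le\|G\|_{(n)}$. If $G$ has degree at most $Kn$, then $\|G\|_{(n)}\le K^s\|G\|_\infty$.*
2. *$\|GH\|_{(n)}\le C_0\|G\|_{(n)}\|H\|_{(n)}$. If $\|G\|_{(n)}\le1/(2C_0)$, then $\|(I+G)^{-1}\|_{(n)}\le2$.*
3. *If $G$ is Hermitian, there is a Hermitian $\bar G$ of degree at most $Rn$ with $\|\bar G\|_\infty\le2\|G\|_{(n)}$ and $\|G-\bar G\|_{(Rn)}\le R^{-s}\|G\|_{(n)}$.*

**Proof.** The first point is immediate. For the second, the range $\nu<2n$ is covered by $d_\nu(GH)\le\|G\|_\infty\|H\|_\infty$. For $\nu\ge2n$, take best approximations $G_1,H_1$ of degree at most $\nu/2$. Then $\|G_1\|_\infty\le2\|G\|_\infty$ and

$$d_\nu(GH)\le\|(G-G_1)H+G_1(H-H_1)\|_\infty\le3(2n/\nu)^s\|G\|_{(n)}\|H\|_{(n)}.$$

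The bound on the inverse follows from the Neumann series. For the third point, take the Hermitian part of a best approximation of degree $Rn$, and note that $d_\nu(G-\bar G)=d_\nu(G)$ for $\nu\ge Rn$. ∎

## B Proofs

### B.1 Proof of Proposition 1

**Step 1. The tree.** Set $g_1=g^2$, $g_d=1$, and $g_i=g$ for $1<i<d$. This is consistent for $d=1$, where $g=1$. In all cases $\prod_ig_i=g^d$. Let $P=\prod_iP_i$ and $Q=\prod_iQ_i$, where

$$P_i=g_i\mathbb Z\cap[-KR,(K+1)R],\qquad Q_i=\{0,\dots,g_ih-1\}.$$

Each residue modulo $g_i$ occurs $h$ times in $Q_i$, and $g_ih\le R$. Hence every integer point $j\in[-KR,KR]^d$ has exactly $h^d$ representations $j=b-a$ with $a\in P$ and $b\in Q$.

Let $\Lambda$ be the smallest tree containing $P\cup Q$. The set $Q$ is already a tree, with $(gh)^d=(R/g)^d$ elements. The points of $P$ and their ancestors lie in the union over $i$ of

$$P_1\times\dots\times P_{i-1}\times[-KR,(K+1)R]\times\{0\}^{d-i}.$$

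This union has at most $CR\prod_{i<d}(R/g_i)=C(R/g)^d$ integer points, as required.

**Step 2. Separating two scales.** Let $\mathsf F(z)=\prod_i\frac1n|1+z_i+\dots+z_i^{n-1}|^2$ be the Fejér kernel, and set

$$\mathcal U(w,z)=n^{-d}\sum_{\zeta:\ \zeta^n=w}\mathsf F(z/\zeta)\,U(\zeta).$$

Averaging over $\zeta^n=w$ sends $\zeta^{nj}$ to $w^j$ and all other monomials to $0$. Therefore $\mathcal U(w,z)=\sum_jU_j(z)w^j$, where $U_j$ has degree less than $n$ and vanishes unless $j\in[-KR,KR]^d$.

The weights $n^{-d}\mathsf F(z/\zeta)$ are non-negative, and by the same averaging rule they sum to one. Hence $\|\mathcal U\|_\infty\le\|U\|_\infty$. For $w=z^n$, all the weight is on $\zeta=z$, so $\mathcal U(z^n,z)=U(z)$.

**Step 3. The matrix.** Define blocks $W_{ab}=|\Lambda|h^{-d}U_{b-a}$ for $(a,b)\in P\times Q$, and $W_{ab}=0$ for the other $(a,b)\in\Lambda^2$. By Step 1, $\Phi(w)^*W(z)\Phi(w)=\mathcal U(w,z)$.

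For fixed $z$, the matrix $(U_{b-a}(z))_{a,b\in\mathbb Z^d}$ represents multiplication by $\mathcal U(\cdot,z)$ on $L^2(\mathbb T^d;\mathbb C^p)$. Its submatrices thus have norm at most $\|U\|_\infty$, and

$$\|W\|_\infty\le|\Lambda|h^{-d}\|U\|_\infty\le Cg^d\|U\|_\infty.$$

Since $U$ is Hermitian, we may replace $W$ by its Hermitian part. ∎

### B.2 Proof of Proposition 2

By the definition of $\beta$, we can choose a rational $\kappa\in[0,d/2]$, with $\kappa=0$ if $d=1$, and a real $\sigma$ such that

$$\max(2,\kappa)<\sigma<s,\qquad\sigma>\alpha(d-\kappa).$$

Taking $g$ and $h$ to be suitable powers of a large integer gives arbitrarily large $R=g^2h$ with $g^d=R^\kappa$. Until the last step, $C$ and $C_1$ depend only on $s$ and $d$, while $C_R$ may also depend on $R$ and $\kappa$. No constant depends on $n$ or $p$.

#### B.2.1 Realizable functions

Write $f_r(x)=|x|^2+r(x)$. We view functions on $\mathbb T^d$ as functions on $\mathbb R^d$ through

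$$z_i=(1+\mathrm ix_i)/(1-\mathrm ix_i).$$

Let $\mathcal G$ be the set of matrix functions $G(x)=A(x)+L(x)^*L(x)$, with $A$ Hermitian and affine, and $L$ linear and possibly rectangular.

**Definition 1.** A Hermitian $p\times p$ function $X$ is *realizable with size $m$* if there is $G\in\mathcal G$ of size at most $m$ such that, for all $x\in\mathbb R^d$, the matrix $f_r(x)I-G(x)$ has a positive definite internal block and Schur complement $X(x)$.

We use two closure properties.

**(R1)** If $X$ is realizable and has an everywhere positive definite internal block, then $\operatorname{Sc}(X)$ is realizable with the same size. Indeed, the minimization can be done in two stages. The combined internal block is positive definite because the first internal block and its Schur complement are.

**(R2)** If $X_1,X_2$ are realizable with sizes $m_1,m_2$, and $\omega\in[0,1]$, then $(1-\omega)X_1+\omega X_2$ is realizable with size $m_1+m_2$. To see this, compress the direct sum by the isometry

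$$V(\psi,\xi_1,\xi_2)=(\sqrt{1-\omega}\,\psi,\ \xi_1,\ \sqrt\omega\,\psi,\ \xi_2),$$

and note that $V^*(f_rI-G)V=f_rI-V^*GV$ with $V^*GV\in\mathcal G$.

#### B.2.2 Degree reduction

Call $S$ *$n$-simple* if $S(z)=S_0+\sum_i(S_iz_i^n+S_i^*z_i^{-n})$ for constant matrices with $S_0=S_0^*$. These matrices are Fourier coefficients, so their norms are at most $\|S\|_\infty$.

**Lemma 2.** *Let $R\ge2$ and $K\in\{1,5\}$. Let $S$ be $Rn$-simple, of size $p$, with $\|S\|_\infty\le1$. There is an $n$-simple $\tilde S$ of size at most $CR^{d-\kappa}p$, with internal block $N\succ0$ and extension $\Psi$, such that:*

1. *$\operatorname{Sc}(\tilde S)=S$, $\|\tilde S\|_\infty\le CR^2$ and $\|N^{-1}\|_{(Rn)}\le C_R$.*
2. *$\Psi$ has degree at most $(K+1)Rn$, and $\|\Psi\|_\infty^2\le d+2$.*
3. *Every Hermitian $p\times p$ polynomial $U$ of degree at most $KRn$ equals $\Psi^*\tilde U\Psi$ for a Hermitian $\tilde U$ of degree less than $n$, with $\|\tilde U\|_\infty\le CR^\kappa\|U\|_\infty$.*

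**Proof.** Put $w=z^n$, and take $\Lambda$ and $\Phi$ from Proposition 1. The internal variables, all in $\mathbb C^p$, are $\xi_a$ for $a\in\Lambda$, and $\zeta_{i,j}$ for $1\le i\le d$, $0<j<R$. Since $d-\kappa\ge1$, the size is as claimed. With the conventions $\zeta_{i,0}=R^{-1/2}S_i\psi$ and $\zeta_{i,R}=-R^{-1/2}\psi$, let $\tilde S$ be the matrix of the form

$$\begin{aligned}&\psi^*\Big(S_0-\sum_i(S_i^*S_i+I)\Big)\psi+R^2\sum_i\sum_{j=1}^R|\zeta_{i,j}-w_i\zeta_{i,j-1}|^2\\&\qquad+\big|\xi_0-|\Lambda|^{-1/2}\psi\big|^2+\sum_{a\in\Lambda\setminus\{0\}}|\xi_a-w^{a-a'}\xi_{a'}|^2.\end{aligned}$$

This matrix is $n$-simple, because $|w_i|=1$ and each $w^{a-a'}$ is some $w_i^{\pm1}$. Each variable occurs in at most $2d+2$ terms, so $\|\tilde S\|_\infty\le CR^2$.

For $\psi=0$, the form is non-negative and vanishes only at the origin, so $N\succ0$. The substitution $\zeta_{i,j}=w_i^j\zeta'_{i,j}$, $\xi_a=w^a\xi'_a$ turns $N$ into $N_0\otimes I_p$, where $N_0$ is constant and independent of $S$, $n$ and $p$. Hence $N^{-1}$ has degree at most $12Rn$ and uniform norm $\|N_0^{-1}\|$. Lemma 1 gives $\|N^{-1}\|_{(Rn)}\le C_R$.

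The second line of the form vanishes at $\xi=\Phi(w)\psi$. In the first line, the optimal $\zeta'_{i,j}$ interpolate linearly between their end values, which gives

$$\zeta_{i,j}=R^{-1/2}\Big[\big(1-\tfrac jR\big)w_i^jS_i-\tfrac jR\,w_i^{j-R}I\Big]\psi.$$

The $i$-th sum, with its factor $R^2$, then equals $|\psi+w_i^RS_i\psi|^2$. Expanding this square shows $\operatorname{Sc}(\tilde S)=S$.

These formulas give the degree of $\Psi$. They also give $|\xi|=|\psi|$ and $\sum_{0<j<R}|\zeta_{i,j}|^2\le|\psi|^2$, which proves point 2. For point 3, place the matrix $W$ of Proposition 1 on the variables $\xi$, with zeros elsewhere. ∎

#### B.2.3 The induction

Set $\theta=R^{-\sigma}$, $\omega=R^{-s}$ and $\gamma=(d+2)/(\omega\theta)$. For a constant $\Gamma\ge1$, consider the following statement.

> $\mathbf H(n,\varepsilon,m)$: Let $p\ge1$. Let $S$ be $n$-simple and $U$ Hermitian of degree less than $n$, both of size $p$, with $\|S\|_\infty\le\Gamma\varepsilon$ and $\|U\|_\infty\le\gamma\varepsilon$. Then $S+U+E$ is realizable with size $pm$, for some Hermitian $E$ with $\|E\|_{(n)}\le\varepsilon$.

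**Lemma 3.** *If $R$ is large enough, and $\Gamma$ is large enough given $R$, then $\mathbf H(n,\varepsilon,m)$ implies $\mathbf H(Rn,\theta\varepsilon,C_1R^{d-\kappa}m)$. These choices do not depend on $n,\varepsilon,m$ or $r$.*

**Proof.**

**Step 1. One pass.** Let $\mu=2\Gamma\theta\varepsilon$. Let $S$ be $Rn$-simple with $\|S\|_\infty\le\mu$. Let $U$ be Hermitian of degree at most $KRn$, with $\|U\|_\infty\le2\gamma\theta\varepsilon$. Apply Lemma 2 to $S/\mu$ and $U$. Since $\sigma>\max(2,\kappa)$, for large $R$ we have

$$\|\mu\tilde S\|_\infty\le2CR^{2-\sigma}\Gamma\varepsilon\le\Gamma\varepsilon,\qquad\|\tilde U\|_\infty\le2CR^{\kappa-\sigma}\gamma\varepsilon\le\gamma\varepsilon.$$

By $\mathbf H(n,\varepsilon,m)$, the function $\mu\tilde S+\Delta$ is realizable with size $CR^{d-\kappa}pm$, where $\Delta=\tilde U+E$ and $\|E\|_{(n)}\le\varepsilon$. By Lemma 1, $\|\Delta\|_{(Rn)}\le(\gamma+1)\varepsilon$ and

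$$\|(\mu N)^{-1}J^*\Delta J\|_{(Rn)}\le C_R(\gamma+1)/(\Gamma\theta).$$

For large $\Gamma$, the internal block $\mu N+J^*\Delta J$ is therefore positive definite, and its inverse has $(Rn)$-norm at most $C_R/\mu$. By (R1) and Eq. (1), the function

$$X=S+U+\Psi^*E\Psi+Z\tag{2}$$

is realizable with the same size, where $Z$ is the last term of Eq. (1), sign included. Since $\|\Psi\|_{(Rn)}\le6^s\sqrt{d+2}$, a further increase of $\Gamma$ ensures

$$\|Z\|_{(Rn)}\le C_R(\gamma+1)^2\varepsilon/(\Gamma\theta)\le\omega\varepsilon.$$

**Step 2. Cancelling the low frequencies of the error.** Let $S,U$ be as in $\mathbf H(Rn,\theta\varepsilon,\cdot)$, and assume $\omega\le1/2$. Apply Step 1, with $K=1$, to $S/(1-\omega)$ and $U/(1-\omega)$. Denote the terms of Eq. (2) by $X_1,\Psi_1,E_1,Z_1$.

Let $\bar E_1$ be the approximation of $E_1$ given by point 3 of Lemma 1, and set

$$U_2=-\frac{1-\omega}{\omega}\,\Psi_1^*\bar E_1\Psi_1.$$

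Its degree is at most $2Rn+Rn+2Rn=5Rn$, and $\|U_2\|_\infty\le2(d+2)\varepsilon/\omega=2\gamma\theta\varepsilon$. We can thus apply Step 1, with $K=5$, to the pair $(0,U_2)$. This gives $X_2,\Psi_2,E_2,Z_2$.

By (R2), the function $(1-\omega)X_1+\omega X_2$ is realizable with size $C_1R^{d-\kappa}pm$. It equals $S+U+E'$, where

$$E'=(1-\omega)\big[\Psi_1^*(E_1-\bar E_1)\Psi_1+Z_1\big]+\omega\big[\Psi_2^*E_2\Psi_2+Z_2\big].$$

Now $\|E_1-\bar E_1\|_{(Rn)}\le\omega\varepsilon$ and $\|E_2\|_{(Rn)}\le\varepsilon$. Hence $\|E'\|_{(Rn)}\le C\omega\varepsilon$, with $C$ independent of $R$. Since $\sigma<s$, this is at most $\theta\varepsilon$ for large $R$. ∎

Fix $R$ as in Lemma 3, large enough that also $(C_1R^{d-\kappa})^\alpha\le R^\sigma$. Then fix $\Gamma$, and let $\varepsilon_0=1/(\Gamma+\gamma)$.

**Lemma 4.** *If $\delta_0$ is small enough, then $\mathbf H(1,\varepsilon_0,d+1)$ holds.*

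**Proof.** For $n=1$, the function $U$ is constant. So $T=S+U$ is $1$-simple, with coefficients $T_i$ and $\|T\|_\infty\le1$. Put $W_i=T_iz_i-I$ and $T'=T_0+\sum_i(T_i^*T_i+I)$, so that $T=T'-\sum_iW_i^*W_i$. The matrices

$$b_i(x)=(1-\mathrm ix_i)W_i=(1+\mathrm ix_i)T_i-(1-\mathrm ix_i)I$$

are affine in $x$. Stack them in a column $b(x)$ and define

$$H(x)=\begin{pmatrix}T'&b(x)^*\\b(x)&\operatorname{diag}\big((1+x_i^2)I_p\big)_{i\le d}\end{pmatrix},\qquad G(x)=|x|^2I-H(x).$$

The quadratic part of $G$ is diagonal, and its entries are sums of squares of coordinates. Hence $G\in\mathcal G$. For $\delta_0\le1/2$, the matrix $f_rI-G=H+rI$ has a positive definite internal block, and its Schur complement is $T+E$ with

$$E=rI+\sum_i\frac{r}{1+x_i^2+r}\,W_i^*W_i.$$

The scalar factors are supported in the unit ball. They therefore define functions on $\mathbb T^d$ with $C^s$ norm at most $C\delta_0$. Jackson's theorem and Lemma 1 give $\|E\|_{(1)}\le C\delta_0$, which is at most $\varepsilon_0$ for small $\delta_0$. ∎

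#### B.2.4 Conclusion

By Lemmas 3 and 4, $\mathbf H(R^l,\varepsilon_l,m_l)$ holds for every $l\ge0$, where

$$\varepsilon_l=\varepsilon_0R^{-\sigma l},\qquad m_l=(d+1)(C_1R^{d-\kappa})^l.$$

Our choice of $R$ gives $\varepsilon_l\le Cm_l^{-\alpha}$. Apply the statement with $p=1$, $S=\varepsilon_l$ and $U=0$. We obtain $G=A+L^*L$, of size at most $m_l$, such that $f_rI-G$ has a positive definite internal block and a Schur complement in $[0,2\varepsilon_l]$.

Thus $f_rI-G\succeq0$. Its extension is a vector of norm at least one, on which the quadratic form is at most $2\varepsilon_l$. It follows that

$$f_r-2\varepsilon_l\le\lambda_1(G)\le f_r\quad\text{on }\mathbb R^d.$$

It remains to replace $G$ by a pencil. By restricting to the joint range of the $d$ coefficients of $L$, we may assume that $L$ has at most $dm_l$ rows. Let

$$A_\tau=\begin{pmatrix}A&\tau L^*\\\tau L&-\tau^2I\end{pmatrix}.$$

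For $\lambda>-\tau^2$, we have $A_\tau\preceq\lambda I$ if and only if $A+L^*L/(1+\lambda/\tau^2)\preceq\lambda I$. Hence $\lambda_1(A_\tau)\to\lambda_1(G)$ uniformly on $Y$ as $\tau\to\infty$.

For large $\tau$, this gives a real pencil of size at most $2(d+1)m_l$ with error at most $3\varepsilon_l$ on $Y$. Take the largest $l$ with $2(d+1)m_l\le m$. Since $m_{l+1}/m_l$ is constant, the error is at most $Cm^{-\alpha}$. ∎

### B.3 Proof of Theorem 1

Choose $\tau\in(0,1)$ and $0<\alpha<s/\beta$ with $(1-\tau)\alpha\ge s/\beta-\eta$. Choose an integer $s'\ge3$ so large that Proposition 2 also applies with smoothness $s'$ and exponent $\alpha'=s/(t\tau)$. Let $\delta_0$ be the smaller of the two thresholds. All constants below are uniform over $f\in\mathcal K^s$ and $x_0\in\mathcal X$.

**Step 1. A local minorant.** Fix $x_0$ and translate it to the origin. Let $\ell$ be the tangent affine function of $f$ there. For $\delta\in(0,1/2)$ and $c>0$, put

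$$H=\nabla^2f(0)-(\tfrac12+\delta)I\succeq0,\qquad q(x)=\frac{\sqrt{1+c\,x^\top Hx}-1}{c}.$$

We have $q\in\mathcal S_{d+1}$, because

$$q(x)=\lambda_1\begin{pmatrix}0&c^{-1/2}x^\top H^{1/2}\\c^{-1/2}H^{1/2}x&-2c^{-1}I\end{pmatrix}.$$

Let $u=f-\ell-q-|x|^2/4$. Since $q\le x^\top Hx/2$, Taylor's formula gives $u\ge\delta|x|^2/2-C|x|^{\min(s,3)}$. So $u\ge0$ on a ball whose radius does not depend on $c$. On $\mathcal X$, strong convexity gives $u\ge|x|^2/4-C|x|/\sqrt c$. Choosing $c=c(\delta)$ large, we obtain $u\ge0$ on all of $\mathcal X$.

Let $\chi$ be smooth, with values in $[0,1]$, supported in the unit ball and equal to one on the ball of radius $1/2$. For $\rho>0$, define

$$F_{x_0}(x)=\ell(x)+q(x)+|x|^2/4+\chi(x/\rho)\,u(x).$$

Then $F_{x_0}\le f$ on $\mathcal X$, with equality when $|x|\le\rho/2$.

**Step 2. Two perturbed paraboloids.** Let $\pi$ be the Taylor polynomial of $f$ at $0$, of degree $\lceil s\rceil-1\ge2$. Write $u=u_1+u_2$ with $u_2=f-\pi$. The function $u_1$ is smooth, and its second-order Taylor polynomial is $\delta|x|^2/2$. For $\rho\le1$, this gives

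$$\|\chi\cdot u_1(\rho\,\cdot)\|_{C^{s'}}\le(C\delta+C_\delta\rho)\rho^2,\qquad\|\chi\cdot u_2(\rho\,\cdot)\|_{C^s}\le C_2\rho^s,$$

where $C$ and $C_2$ do not depend on $\delta$. Set $a_2=C_2\rho^s/\delta_0$, $a_1=\rho^2/4-a_2$, and $r_i=\chi\cdot u_i(\rho\,\cdot)/a_i$.

Fix $\delta$ small, and then $\rho_0$ small. Since $s>2$, for all $\rho\le\rho_0$ we have $a_1\ge\rho^2/8$, $\|r_1\|_{C^{s'}}\le\delta_0$ and $\|r_2\|_{C^s}\le\delta_0$. With $y=x/\rho$,

$$F_{x_0}(x)=\ell(x)+q(x)+a_1\big(|y|^2+r_1(y)\big)+a_2\big(|y|^2+r_2(y)\big).$$

**Step 3. Assembling the blocks.** Fix an integer $\nu$ with $2\sqrt d\,\nu^{-1/d}\le\rho_0$, and let $\rho=2\sqrt d\,(\nu m/k)^{-1/d}$. Then $\nu m/k$ balls of radius $\rho/2$, centered in $\mathcal X$, cover $\mathcal X$. On $\mathcal X$, the function $f$ is the maximum of the corresponding $F_{x_0}$.

Apply Proposition 2 to the two paraboloids, with sizes

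$$k_1=\lfloor k^\tau\rfloor,\qquad k_2=\big\lfloor k^{1-\tau}/((d+1)\nu)\big\rfloor.$$

Both exceed $2(d+1)^2$ for large $m$, and bounded $m$ is covered by enlarging $C$. By the rule for sums, $F_{x_0}$ is approximated on $\mathcal X$ by a spectrahedral function of size $(d+1)k_1k_2\le k/\nu$, with error at most

$$Ck^{-\tau\alpha'}+C\rho^sk^{-(1-\tau)\alpha}\le Cm^{-s}+Cm^\eta(m/k)^{-s/d}k^{-s/\beta}.$$

The second term dominates because $d,\beta\ge1$. Place $\nu$ of these pencils in each of the $m/k$ blocks. The largest eigenvalue is then the maximum of the local approximations, so it satisfies the same error bound. ∎

### B.4 Proof of Theorem 2

There is $c_0>0$ such that $f_0+u\in\mathcal F$ whenever $\|u\|_{C^s}\le c_0$.

**Counting sign patterns.** We use Warren's bound in the form given in [5]: if $M\ge D$, then $M$ polynomials of degree at most $k$ in $D$ variables take at most $(8ekM/D)^D$ sign patterns in $\{-,0,+\}^M$.

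Fix $\nu\ge(d+1)k$ points $x^{(i)}$ and thresholds $y_i$. The non-leading coefficients of the characteristic polynomials of the blocks of $A(x^{(i)})-y_iI$ form $\nu m$ polynomials. They have degree at most $k$ in at most $D=(d+1)mk$ parameters.

Descartes' rule of signs is exact for real-rooted polynomials. The signs of these coefficients therefore determine how many eigenvalues lie above, at and below each $y_i$. Including the choice of the index $j$, the vector $(F(x^{(i)})-y_i)_i$ takes at most $m(8e\nu)^D$ sign patterns as $F$ ranges over $\mathcal E_{m,k}$. Comparing with $2^\nu$ bounds the pseudo-dimension:

$$\operatorname{Pdim}(\mathcal E_{m,k})\le Cmk\log(2m).\tag{3}$$

Let $n$ be the smallest integer such that $n^d$ exceeds this bound. Place smooth bumps of radius $1/(3n)$ and height $\pm cn^{-s}$ at the centers of the $n^d$ cubes of side $1/n$ in $\mathcal X$. For small $c$, their sum $u$ satisfies $\|u\|_{C^s}\le c_0$ for all choices of signs. If every $f_0+u$ were approximated with error less than $cn^{-s}$, the centers would be shattered with thresholds given by $f_0$. This contradicts Eq. (3).

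**Counting roots.** Let $n=2m+1$ and $u(x)=cn^{-s}\cos(\pi nx_1)$, with $c$ small enough that $\|u\|_{C^s}\le c_0$. Suppose that $\lambda_j(A(\cdot))$ approximates $f_0+u$ with error less than $cn^{-s}$. Then the continuous function $v\mapsto\lambda_j(A(v,0,\dots,0))-v^2$ alternates in sign at $v=0,1/n,\dots,1$, so it has at least $n$ zeros. Each is a root of $\det(v^2I-A(v,0,\dots,0))$. This polynomial is monic of degree $2m<n$, a contradiction. ∎

### B.5 Proof of Theorem 3

By Jackson's theorem on the cube [14], there is a real polynomial $\pi$, of degree less than $R$ in each variable, within $CR^{-s}$ of $f$ on $\mathcal X$.

Take the tree $\Lambda$ of Appendix B.1 with $K=1$, using $h=1$ if $d\ge2$ and $g=1$ if $d=1$. Then $\Lambda_+=\Lambda\cap\mathbb Z_{\ge0}^d$ is a tree with $M\le CR^{\max(d,2)/2}$ elements. By division with remainder modulo $g_i$, every exponent in $\{0,\dots,R-1\}^d$ is a sum of two elements of $\Lambda_+$. Hence

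$$\pi(x)=\phi(x)^\top W\phi(x),\qquad\phi(x)=(x^a)_{a\in\Lambda_+},$$

for a real symmetric matrix $W$.

The relations $\phi_0=1$ and $\phi_a-x^{a-a'}\phi_{a'}=0$ read $D(x)\phi(x)=e_0$. Here $D$ is affine, and it is triangular with unit diagonal when parents are listed first. Set

$$N=\begin{pmatrix}-W&D^\top\\D&0\end{pmatrix},\qquad\text{so that}\qquad N^{-1}=\begin{pmatrix}0&D^{-1}\\D^{-\top}&D^{-\top}WD^{-1}\end{pmatrix}.$$

With $v=(0,e_0)$, we get $v^\top N^{-1}v=\pi$. The matrix $N$ is invertible, and its quadratic form vanishes on a subspace of dimension $M$. It therefore has $M$ eigenvalues of each sign. Consider the pencil

$$A_\tau=\begin{pmatrix}0&\tau v^\top\\\tau v&-\tau^2N\end{pmatrix}.$$

For bounded $\lambda$ and large $\tau$, the lower right block of $A_\tau-\lambda I$ has $M$ eigenvalues of each sign, for all $x\in\mathcal X$. The corresponding Schur complement is $v^\top(N+\lambda\tau^{-2}I)^{-1}v-\lambda$, which converges uniformly to $\pi-\lambda$.

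Inertia is additive under Schur complements. So for any $\varepsilon>0$ and large $\tau$, the matrix $A_\tau(x)$ has $M+1$ eigenvalues above $\pi(x)-\varepsilon$, and only $M$ above $\pi(x)+\varepsilon$. Its median eigenvalue is thus within $\varepsilon$ of $\pi$.

Take $\varepsilon=R^{-s}$ and the largest admissible $R$ with $2M+1\le m$. Complete the pencil to size $m$ with equally many large positive and large negative constant diagonal entries. Small values of $m$ are covered by enlarging $C$. ∎

### B.6 Proof of Corollary 2

For bounded responses and $n\ge2$, clipped least squares over a class $\mathcal M$ satisfies [6, Theorem 11.5]

$$\mathbb E\|\hat f-f\|^2_{L^2(P_X)}\le C\,\frac{\operatorname{Pdim}(\mathcal M)\log n}{n}+2\inf_{F\in\mathcal M}\|F-f\|^2_{L^2(P_X)}.$$

That bound rests on a deviation inequality that is uniform over the class, so an optimization error of $1/n$ adds at most $2/n$. For $\mathcal M=\mathcal S_m$, Eq. (3) and Theorem 1 bound the right-hand side by

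$$C\,m^2\log(2m)\log(n)/n+C\,m^{-4s/d+\eta}.$$

Since $m^2$ is of order $n^{d/(2s+d)}$, the result follows. ∎
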